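# Degrees of well-posedness and regularization for vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider continuous vector equilibrium problems on a compact convex set, cone-convex in the second variable, with solutions in the Pareto sense. To each problem we attach a countable ordinal, its rank. Every notion of well-posedness given by a merit function, Borel in the data and tending to zero at the solutions, implies a countable bound on the rank, and every such bound is itself a notion of this kind. For problems that are also cone-concave in the first variable, on a set of dimension at least three, we determine when one such notion makes all problems well-posed. This happens exactly when there is one criterion, or there are two criteria and the set is finite dimensional. In the remaining cases the closure of the solution set is not a Borel function of the data. Nevertheless, without concavity or well-posedness, we construct a regularization method that recovers from inexact data a compact set in which solutions are dense and which dominates every feasible point.

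**Keywords** Well-posedness · Vector equilibrium problems · Regularization · Ordinal rank

**Mathematics Subject Classification (2020)** 49K40 · 90C29 · 90C31 · 03E15

## 1 Introduction

Let $D$ be a nonempty compact convex subset of a Banach space $X$, and let $Y\neq\{0\}$ be a separable Banach space ordered by a closed, convex, pointed cone $K$ with nonempty interior. We write $u\le v$ for $v-u\in K$, put $K_0=K\setminus\{0\}$, and call $\dim Y$ the number of criteria. Denote by $\mathcal E$ the set of continuous maps $f:D\times D\to Y$ that vanish on the diagonal and are $K$-convex in the second variable. For $f\in\mathcal E$ we look for $\bar x\in D$ such that

$$f(\bar x,y)\notin -K_0,\quad \forall y\in D. \tag{VEP}$$

The solution set is denoted by $S(f)$, and its closure by $\overline S(f)$. Let $\mathcal C$ consist of those $f\in\mathcal E$ that are also $K$-concave in the first variable. This class contains the convex vector optimization problems, where $f(x,y)=F(y)-F(x)$. Under the uniform distance, $\mathcal E$ and $\mathcal C$ are complete separable metric spaces.

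Bianchi et al. (2009), extending Bednarczuk (1994) and Miglierina and Molho (2003), defined M- and B-well-posedness of (VEP) through the set of minimal values

$$\phi_f(x)=\min\nolimits_K f(x,D). \tag{1.1}$$

With one criterion, compactness alone makes every problem in $\mathcal E$ well-posed. With several criteria, their theorems require concavity together with further hypotheses on $\phi_f$ or on the unknown set $S(f)$. This raises two questions. Would a better definition of approximate solution make these hypotheses unnecessary? And what can be recovered from inexact data when well-posedness fails?

To answer the first question, we consider at once all definitions given by a merit function that is Borel in $f$ and tends to zero at the solutions. We show that a single ordinal scale exhausts them. When $\dim D\ge3$, we then prove that some such definition makes every problem in $\mathcal C$ well-posed if and only if

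$$\dim Y=1,\qquad\text{or}\qquad \dim Y=2\ \text{ and }\ \dim D<\infty. \tag{1.2}$$

If $\dim D\geq 3$ and (1.2) fails, the map $\overline S$ is not Borel, so no countable iteration of limits of continuous procedures produces it. As for the second question, we show that on the whole of $\mathcal E$ one limit suffices to recover a part of $\overline S(f)$ that dominates all of $D$. In optimization this part attains every efficient value.

The regularization of Pareto problems goes back at least to Molodtsov (1978). Dubov (1981) deals with the set of efficient values, and the approximations of Rabinovich (2005) converge to a set lying between the efficient and the weakly efficient vectors. Here we work in the decision space, and the limit must lie in the closure of the Pareto solution set. The possible loss of Borel measurability in bilevel programming is noted by Bolte et al. (2025). Our examples have convex data, a fixed compact domain and a nonempty solution set.

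Section 2 introduces merit functions and proves a domination property of the solutions. In Sect. 3 we define the rank and compare it with all other notions. Section 4 establishes (1.2), and shows that for two criteria the worst-case Borel class of $\overline S$ on $\mathcal C$ grows linearly with $\dim D$. The regularization method is constructed in Sect. 5.

## 2 Merit functions and well-posed problems

Fix $e\in\operatorname{int}K$ and let $\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }K,\ \lambda(e)=1\}$. This set is convex, bounded, weak* compact and weak* metrizable. Moreover, $v\in K$ if and only if $\lambda(v)\ge0$ for all $\lambda\in\Lambda$. If $\{\lambda_i\}_{i\ge1}$ is weak* dense in $\Lambda$, then $\lambda_0=\sum_i2^{-i}\lambda_i$ belongs to $\Lambda$ and is positive on $K_0$. By minimizing $\lambda_0$ over $A\cap(v-K)$, we see that every point $v$ of a compact set $A\subseteq Y$ lies above a minimal point of $A$.

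We say that $T\subseteq D$ *dominates* $D$ if for every $z\in D$ there is $x\in T$ with $f(x,z)\in K$. In optimization this means $F(x)\le F(z)$.

For $\eta\in(0,1)$ put $\Lambda_\eta=(1-\eta)\Lambda+\eta\lambda_0$. For $z\in D$, let $\Phi_{z,\eta}(f)$ be the set of $x\in D$ such that

$$\exists\lambda\in\Lambda_\eta\ \ \forall y\in D:\ \lambda(f(x,y))\ge0,\qquad\text{and}\qquad\forall\mu\in\Lambda_\eta:\ \mu(f(x,z))\ge0 .$$

The next proof treats the weight as an additional player, in the manner of Arrow and Debreu (1954).

**Proposition 1** *Each map $\Phi_{z,\eta}$ has closed graph in $\mathcal E\times D$. For every $f\in\mathcal E$:*

(i) $\emptyset\ne\Phi_{z,\eta}(f)\subseteq S(f)$;

(ii) *a compact set $T\subseteq D$ that meets all the sets $\Phi_{z,\eta}(f)$ dominates $D$.*

*Proof* The graph is closed because $\Lambda_\eta$ is bounded and weak* compact.

(i) The inclusion holds since the elements of $\Lambda_\eta$ are positive on $K_0$. On the compact convex set $D\times\Lambda_\eta$ consider the scalar bifunction
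$$H((x,\lambda),(y,\mu))=\lambda(f(x,y))+(\mu-\lambda)(f(x,z)).$$
It is continuous, convex in $(y,\mu)$ and zero on the diagonal. Under these conditions the inequality of Fan (1972) gives a point $(x,\lambda)$ with $H((x,\lambda),\cdot)\ge0$. Taking first $\mu=\lambda$, and then $y=z$, we obtain $x\in\Phi_{z,\eta}(f)$.

(ii) Choose $x_\eta\in T\cap\Phi_{z,\eta}(f)$, and let $x\in T$ be a cluster point as $\eta\to0$. Then $\lambda(f(x,z))\ge0$ for every $\lambda\in\Lambda$. □

In particular $S(f)\ne\emptyset$, and $\overline S(f)$ dominates $D$. We now specify what we mean by a notion of well-posedness.

**Definition 1** A *merit function* on $\mathcal P\subseteq\mathcal E$ is a map $\gamma:\mathcal P\times D\to[0,+\infty]$ such that

(i) $\gamma(\cdot,x)$ is Borel, for every $x\in D$;

(ii) $\gamma(f,x_k)\to0$ whenever $x_k\to x\in S(f)$.

A problem $f\in\mathcal P$ is *$\gamma$-well-posed* if $\gamma(f,x_k)\to0$ implies $\operatorname{dist}(x_k,S(f))\to0$.

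Condition (ii) says that a sequence converging to a solution is accepted as an approximating sequence. Both conditions hold if $\gamma$ is jointly upper semicontinuous and vanishes at the solutions. They also hold for $\gamma(f,x)=\inf\{1/k:x\in S_k(f)\}$, whenever the approximate solution sets $S_k(f)$ are neighborhoods of $S(f)$ in $D$ and the sets $\{f:x\in S_k(f)\}$ are Borel.

In our setting, the definitions of Bianchi et al. (2009) read as follows. A problem is *M-well-posed* if $\operatorname{dist}(0,\phi_f(x_k))\to0$ implies $\operatorname{dist}(x_k,S(f))\to0$. It is *B-well-posed* if the same conclusion holds whenever $\phi_f(x_k)\cap(K-\varepsilon_k)\ne\emptyset$, with $\varepsilon_k\in K$ and $\varepsilon_k\to0$. The second property implies the first (their Proposition 3). These are the notions associated with

$$\gamma_M(f,x)=\inf_{v\in\phi_f(x)}\|v\|,\qquad \gamma_B(f,x)=\inf_{v\in\phi_f(x)}\inf\{t>0:v+te\in K\}.$$

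We shall also use a variant of the efficiency test of Benson (1978):

$$b(f,x)=\max\{\|v\|:v\in f(x,D)\cap(-K)\}. \tag{2.1}$$

**Proposition 2** *The maps $\gamma_M$, $\gamma_B$ and $b$ are jointly upper semicontinuous merit functions on $\mathcal E$. Moreover, $\gamma_M\le b$, and $b(f,x)=0$ if and only if $x\in S(f)$.*

*Proof* The description of the zeros of $b$ is the definition of $S(f)$, and $b$ is upper semicontinuous by compactness of $D$. Since some minimal point of $f(x,D)$ lies below $0$, we have $\gamma_M\le b$. All three maps vanish at the solutions.

Let $(f_k,x_k)\to(f,x)$ and $v=f(x,y)\in\phi_f(x)$. Choose $v_k\in\phi_{f_k}(x_k)$ with $v_k\le f_k(x_k,y)$. Every subsequence of $\{v_k\}$ has a cluster point $v'\in f(x,D)$. Since $v'\le v$, minimality gives $v'=v$, and so $v_k\to v$. Thus $\phi$ is jointly lower semicontinuous. The maps $\gamma_M$ and $\gamma_B$ are infima of continuous functions over $\phi_f(x)$, hence they are upper semicontinuous. □

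## 3 Relationship between the notions of well-posedness

A limit of approximate solutions may be far from $S(f)$. One can try to discard such points by repeating the test inside the set of all limits. This leads to a derivation of Cantor–Bendixson type.

**Definition 2** For $f\in\mathcal E$ put $E_0(f)=D$,
$$E_{\alpha+1}(f)=\bigcap_{k\ge1}\operatorname{cl}\{x\in E_\alpha(f):b(f,x)<1/k\},$$
and $E_\alpha(f)=\bigcap_{\beta<\alpha}E_\beta(f)$ when $\alpha$ is a limit ordinal. The *rank* $\rho(f)$ is the least ordinal $\alpha$ such that $E_\alpha(f)=\overline S(f)$.

The sets $E_\alpha(f)$ are compact, decrease with $\alpha$ and contain $\overline S(f)$.

Let $\mathcal K(D)$ be the space of nonempty compact subsets of $D$, with the Hausdorff distance $h$. Its topology is generated by the sets $\{E:E\cap U\ne\emptyset\}$ and $\{E:E\subseteq U\}$, with $U$ open. The sets of the first kind generate its Borel $\sigma$-algebra.

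A map between separable metric spaces is *of class $k$* if inverse images of open sets belong to the additive Borel class $\boldsymbol\Sigma^0_{k+1}$. Thus class $0$ means continuity, and class $1$ means that these inverse images are $F_\sigma$. Classes add under composition, and a pointwise limit of a sequence of maps of class $k$ is of class $k+1$ (Kuratowski 1966, §31).

We also need the following boundedness theorem (Kechris 1995, Theorem 31.1). If an analytic relation $\prec$ on a Polish space has no infinite descending chain, then its height function $r(t)=\sup\{r(t')+1:t'\prec t\}$ is bounded by a countable ordinal. Its use to bound the length of a derivation is a standard method of descriptive set theory.

**Theorem 1**

(i) *Every $f\in\mathcal E$ has a countable rank. If $f$ is M-well-posed, then $\rho(f)\le1$.*

(ii) *For every countable $\alpha$ the map $E_\alpha:\mathcal E\to\mathcal K(D)$ is Borel, and it is of class $2\alpha$ if $\alpha$ is finite. The map $\gamma_\alpha(f,x)=\operatorname{dist}(x,E_\alpha(f))$ is a merit function, and $f$ is $\gamma_\alpha$-well-posed if and only if $\rho(f)\le\alpha$.*

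(iii) *For every merit function $\gamma$ on a Borel set $\mathcal P\subseteq\mathcal E$ there is a countable $\alpha$ such that all $\gamma$-well-posed problems have rank at most $\alpha$.*

*Proof* (i) Since $D$ has a countable base, $E_{\alpha+1}(f)=E_\alpha(f)$ for some countable $\alpha$. Each set $\{x\in E_\alpha(f):b(f,x)<1/k\}$ is then open and dense in $E_\alpha(f)$. By Baire's theorem their intersection $S(f)$ is dense in $E_\alpha(f)$. The second assertion follows from $\gamma_M\le b$.

(ii) For pairs $(f,E)\in\mathcal E\times\mathcal K(D)$ with $S(f)\subseteq E$, let
$$G_k(f,E)=\operatorname{cl}\{x\in E:b(f,x)<1/k\}.$$
If $U$ is open, the condition $G_k\cap U\ne\emptyset$ is open, by Proposition 2. The condition $G_k\subseteq U$ says that, for some $j$, the set $G_k$ misses the open $1/j$-neighborhood of $D\setminus U$; it is therefore $F_\sigma$. Hence $G_k$ is of class $1$, and the decreasing limit $\bigcap_kG_k$ is of class $2$.

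The assertions on $E_\alpha$ follow by induction, using composition at successor ordinals and a pointwise limit at limit ordinals. Those on $\gamma_\alpha$ then follow from $\overline S(f)\subseteq E_\alpha(f)$.

(iii) Let $Q$ be a countable dense subset of $D$, and put
$$\Gamma(f)=\bigcap_{k\ge1}\operatorname{cl}\{q\in Q:\gamma(f,q)<1/k\},\qquad f\in\mathcal P.$$
By Definition 1, $\overline S(f)\subseteq\Gamma(f)$ and the map $\Gamma$ is Borel. If $f$ is $\gamma$-well-posed, then $\Gamma(f)=\overline S(f)$. It is thus enough to find a countable $\alpha$ with $E_\alpha(f)\subseteq\Gamma(f)$ for all $f\in\mathcal P$.

Let $\mathcal V$ be a countable base of nonempty open subsets of $D$. On the Borel set
$$\Omega=\{(f,V,k)\in\mathcal P\times\mathcal V\times\mathbb N:V\cap\Gamma(f)=\emptyset\}$$
declare $(f',V',k')\prec(f,V,k)$ when
$$f'=f,\qquad k'=k+1,\qquad \operatorname{cl}V'\subseteq V,\qquad b(f,\cdot)<1/k'\ \text{ on }\operatorname{cl}V'.$$
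The last condition is open in $f$, so the relation is Borel. An infinite descending chain would give, by compactness, a zero of $b(f,\cdot)$ outside $\Gamma(f)$, which is impossible. Hence all heights are smaller than some countable $\alpha$.

We claim that, for $(f,V,k)\in\Omega$,
$$V\cap E_\beta(f)\ne\emptyset\ \Longrightarrow\ r(f,V,k)\ge\beta. \tag{3.1}$$
We argue by induction; the initial and limit steps are immediate. If $V$ meets $E_{\beta+1}(f)$, it contains a point $x\in E_\beta(f)$ with $b(f,x)<1/(k+1)$. A small neighborhood $V'\in\mathcal V$ of $x$ then satisfies $(f,V',k+1)\prec(f,V,k)$ and $r(f,V',k+1)\ge\beta$. This proves (3.1).

Consequently $E_\alpha(f)$ misses every $V\in\mathcal V$ disjoint from $\Gamma(f)$, that is, $E_\alpha(f)\subseteq\Gamma(f)$. □

**Corollary 1** *For a Borel set $\mathcal P\subseteq\mathcal E$ the following are equivalent:*

(a) *some merit function makes every problem in $\mathcal P$ well-posed;*

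(b) *the rank is bounded on $\mathcal P$ by a countable ordinal;*

(c) *the map $\overline S:\mathcal P\to\mathcal K(D)$ is Borel.*

*Proof* Theorem 1 gives (a)⇒(b)⇒(c). Under (c), take $\gamma(f,x)=\operatorname{dist}(x,\overline S(f))$. □

When these conditions fail there is no best notion on $\mathcal P$: for every merit function $\gamma$, some $\gamma_\alpha$ has strictly more well-posed problems.

## 4 Concavity and the rank

We now decide when Corollary 1 applies to the concave class $\mathcal C$. If $\dim Y=1$, then $b$ is continuous and $\rho\le1$. If $\dim Y=2$, we may suppose that $Y=\mathbb R^2$ and $K=\mathbb R^2_+$, and write $f=(f_1,f_2)$. In this case concavity turns the derivation into a facial reduction, similar to that of Borwein and Wolkowicz (1981).

**Theorem 2** *Let $\dim Y=2$ and $\dim D=n<\infty$. Then $\rho(f)\le n+2$ for every $f\in\mathcal C$. In particular, $\overline S$ is of class $2n+4$ on $\mathcal C$.*

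*Proof* Put $C_0=\{x\in D:f_1(x,\cdot)\ge0\}$ and
$$Z_k=\{y\in D:f_1(x,y)=0\ \ \forall x\in C_k\},\qquad C_{k+1}=\{x\in C_k:f_2(x,y)\ge0\ \ \forall y\in Z_k\}.$$
The sets $C_k$ are compact, and they are convex by concavity. Define $C'_k$ in the same way, with the two criteria exchanged. We first show that
$$E_{k+1}(f)\subseteq\overline S(f)\cup C_k\cup C'_k. \tag{4.1}$$

If $f(x,y)\in-\operatorname{int}K$ for some $y$, then $b(f,\cdot)$ is bounded away from zero near $x$. So for $x\in E_1(f)$ the convex set $f(x,D)+K$ misses $-\operatorname{int}K$. Separation gives $\lambda\in\mathbb R^2_+\setminus\{0\}$ with $\lambda\cdot f(x,\cdot)\ge0$. If both components of $\lambda$ are positive, then $x\in S(f)$; otherwise $x\in C_0\cup C_0'$. This is (4.1) for $k=0$.

Assume (4.1), and let $x\in E_{k+2}(f)$. Take $x_j\in E_{k+1}(f)$ with $x_j\to x$ and $b(f,x_j)\to0$. After passing to a subsequence, all $x_j$ lie in one of the three sets in (4.1). By symmetry we need only consider $x_j\in C_k$. For $y\in Z_k$ we have $f_1(x_j,y)=0$, hence $f_2(x_j,y)\ge-b(f,x_j)$. Therefore $x\in C_{k+1}$, and (4.1) holds for all $k$.

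Now let $x\in C_{k+1}\cap\operatorname{ri}C_k$, and suppose that $f(x,y)\le0$. The concave function $f_1(\cdot,y)$ is nonnegative on $C_k$ and vanishes at a relative interior point, so $y\in Z_k$. Then $f_2(x,y)\ge0$, and $f(x,y)=0$. Thus $C_{k+1}\cap\operatorname{ri}C_k\subseteq S(f)$.

If this intersection is nonempty, it is dense in $C_{k+1}$, and $C_{k+1}\subseteq\overline S(f)$. Otherwise $C_{k+1}$ is empty or has smaller dimension than $C_k$. It follows that $C_{n+1}\subseteq\overline S(f)$, and likewise for $C'_{n+1}$. We conclude by (4.1) and Theorem 1(ii). □

Concavity cannot be dropped. To see this we use a theorem of Hurewicz (Kechris 1995, Sect. 27.B): if $Q$ is a countable dense subset of a compact arc or a circle $I$, then $\{A\in\mathcal K(I):A\subseteq Q\}$ is not Borel.

*Example 1* Let $D=[0,1]$. For $A\in\mathcal K(D)$ put $f_2(x,y)=x-y$ and
$$f_1(x,y)=\sum_{k\ge1}2^{-k}\sin^2(k!\pi x)\,(y-x-1/k)_+-\operatorname{dist}(x,A)(y-x).$$
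Then $f\in\mathcal E$ depends continuously on $A$. As $y\downarrow x$ the series is $o(y-x)$. It is eventually zero if $x$ is rational, and positive if $x$ is irrational. Hence $S(f)=(A\setminus\mathbb Q)\cup\{1\}$. So $\overline S(f)$ meets $[0,1)$ exactly when $A\not\subseteq\mathbb Q$, and $\overline S$ is not Borel on $\mathcal E$.

The linear dependence on $n$ in Theorem 2 is also necessary.

**Proposition 3** *Let $\dim Y=2$ and $k\ge1$. There is a compact convex set $D$ of dimension $5k+4$ such that $\overline S$ is not of class $k-1$ on $\mathcal C$. In particular, some $f\in\mathcal C$ has rank at least $k/2$.*

*Proof* Identify the Cantor set $\Theta\subseteq[0,1]$ with $\{0,1\}^{\mathbb N}$, and fix a bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$. Define $J:\Theta\to\Theta$ by letting $J(\theta)_i=1$ if and only if $\theta_{\langle i,j\rangle}=0$ for some $j$. This map is of class $1$. The set $\{\theta:J^k(\theta)_1=1\}$ is given by $k$ alternating quantifiers over distinct coordinates. It is therefore $\boldsymbol\Sigma^0_k$-complete, and $J^k$ is not of class $k-1$. We construct a problem whose solutions determine $J^k(\theta)$.

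*Step 1.* Let $\Pi=\{(s,t):s^2\le t\le1\}$. For $r\in[0,1]$ put $\hat r=(r,r^2)$ and $q_r(s,t)=(t-s^2)+(s-r)^2$. The function $q_r$ is affine, and on $\Pi$ it is nonnegative with $\hat r$ as its only zero. Let $U$ be the closed unit ball, for some norm, of the three-dimensional space of affine functions on $\mathbb R^2$.

For rational $r\in[0,1]$ and rational $\varepsilon>0$, write $\{\theta:|J(\theta)-r|<\varepsilon\}$ as a countable union of closed sets. Enumerate all these closed sets as $\Theta_j$. Attach to each of them a positive multiple $\zeta_j$ of the corresponding function $\varepsilon^2-q_r$, with $\|\zeta_j\|\le1/j$. Let $Z(\theta)$ be the closed convex hull of $\{0\}\cup\{\zeta_j:\theta\in\Theta_j\}$. Then, for $x\in\Pi$,
$$z(x)\ge0\ \ \forall z\in Z(\theta)\iff x=\widehat{J(\theta)}. \tag{4.2}$$
Indeed, the left side says that $q_r(x)\le\varepsilon^2$ whenever $|J(\theta)-r|<\varepsilon$.

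*Step 2.* Let $\{\ell_i\}$ be dense in the dual of the space of affine functions. Let $N_i$ be the union of those $\Theta_j$ for which $\ell_i(\zeta_j)>1$. This is a finite union, hence closed. Put $a_i=\inf_{\theta\in N_i}q_\theta$, with $a_i=1$ if $N_i=\emptyset$, and
$$W(x,z)=\sum_i\frac{2^{-i}}{1+\|\ell_i\|}\,a_i(x)\,(\ell_i(z)-1)_+,\qquad (x,z)\in\Pi\times U.$$
This function is continuous, nonnegative, concave in $x$ and convex in $z$. We have $W(x,0)=0$, and for $x^\circ=(0,1)$ we have $W(x^\circ,z)>0$ whenever $z\ne0$.

For $\theta\in\Theta$, the inequality $a_i(\hat\theta)>0$ holds exactly when $\ell_i$ belongs to the polar of $Z(\theta)$. This polar is convex with nonempty interior, so such $\ell_i$ are dense in it. By the bipolar theorem,
$$W(\hat\theta,z)=0\iff z\in Z(\theta). \tag{4.3}$$

*Step 3.* Let $D=\Pi^{k+1}\times U^k\times[0,1]^2$, with points $\xi=(x_0,\dots,x_k,z_1,\dots,z_k,c,w)$. For $\theta\in\Theta$ put $f^\theta(\xi,\xi')=G(\xi,\xi')-G(\xi',\xi)$, where
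$$G(\xi,\xi')=\Big(\sum_{i=1}^kW(x_{i-1},z_i')+c'^2(3+w'^2),\ \ \sum_{i=1}^kz_i'(x_i)+q_\theta(x_0')-c'\Big).$$
The function $c^2(3+w^2)$ is convex on $[0,1]^2$. Hence $f^\theta\in\mathcal C$, and $f^\theta$ depends continuously on $\theta$.

Let $\xi$ be a solution with $w>0$. Then $c=0$, since otherwise lowering $w$ gives a value in $-K_0$. By separation, $\lambda\cdot f^\theta(\xi,\cdot)\ge0$ for some nonzero $\lambda\ge0$. Increasing $c$ slightly shows that $\lambda_2=0$. Testing $f_1^\theta(\xi,\cdot)\ge0$ with $x_i'=x^\circ$, $z_i'=0$, $c'=0$, we find that all $z_i$ vanish.

Now consider any $\xi$ with $c=0$ and all $z_i=0$. Then $f^\theta(\xi,\xi')=G(\xi,\xi')-(0,q_\theta(x_0))$. So $\xi$ is a solution if and only if $q_\theta(x_0)=0$ and, for $1\le i\le k$, we have $z(x_i)\ge0$ whenever $W(x_{i-1},z)=0$. By (4.2) and (4.3), this means that $x_i=\widehat{J^i(\theta)}$ for $0\le i\le k$.

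Thus, for open $O\subseteq\mathbb R$, we have $J^k(\theta)\in O$ if and only if $\overline S(f^\theta)$ meets the open set $\{w>0,\ x_k\in O\times\mathbb R\}$. Hence $\overline S$ is not of class $k-1$. The last assertion follows from Theorem 1(ii). □

*Remark 1* This behaviour does not occur in optimization. For two convex objectives, the efficient values form the graph of a continuous convex function on a compact interval, so the efficient set is closed. An optimization problem on $D$ with closed efficient set is B-well-posed. Indeed, if $F(x_k)\le F(y_k)+\varepsilon_k$, with $y_k$ efficient and $\varepsilon_k\to0$, then every cluster point of $\{x_k\}$ is efficient. Hence these problems have rank at most one, whatever the dimension of $D$.

In the remaining cases the rank has no countable bound. The following exact penalty lets us place the constructions in an arbitrary domain.

**Lemma 1** *Let $C\subseteq D$ be nonempty, compact and convex, with distance function $d_C$. Let $f\in\mathcal C$ be $L$-Lipschitz in the second variable, and choose $M>0$ such that $Me-v\in\operatorname{int}K$ whenever $\|v\|\le L$. Then*
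$$f^C(x,y)=f(x,y)+M(d_C(y)-d_C(x))e$$
*belongs to $\mathcal C$, and $S(f^C)$ is the solution set of the restriction of $f$ to $C\times C$.*

*Proof* Since $d_C$ is convex, $f^C\in\mathcal C$. If $y\notin C$ and $y'\in C$ is a nearest point to $y$, then $f^C(x,y')-f^C(x,y)\in-\operatorname{int}K$. Taking $y=x$ shows that no solution lies outside $C$. For $x\in C$, the same relation shows that it suffices to test points $y\in C$. □

**Theorem 3** *The map $\overline S$ is not Borel on $\mathcal C$ in each of the following cases:*

(i) $\dim Y=2$ *and* $\dim D=\infty$;

(ii) $\dim Y\ge3$ *and* $\dim D\ge3$.

*This remains true if, in* (i)*, only skew-symmetric biaffine maps and their penalized versions from Lemma 1 are allowed, and if, in* (ii)*, only convex optimization problems are allowed.*

*Proof* (i) The space spanned by $D-D$ is infinite dimensional, so it contains a sequence $\{v_i\}$ with biorthogonal functionals in $X^*$. After scaling, $v_i=p_i-q_i$ with $p_i,q_i\in D$. The set
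$$C=\Big\{\sum_{i\ge1}2^{-i}(q_i+t_iv_i):0\le t_i\le1\Big\}\subseteq D$$
is a Hilbert cube whose coordinates $t_i$ extend to continuous affine functions on $X$. Relabel these coordinates as $a_\sigma$ and $c_\sigma$, where $\sigma$ runs over the finite sequences of natural numbers. Let $\sigma^-$ be $\sigma$ without its last term, with the convention $c_{\emptyset^-}=0$.

A *tree* is a nonempty set $\tau$ of finite sequences closed under initial segments. The trees form a compact metrizable space in the product topology, and those having an infinite branch form a non-Borel subset (Kechris 1995, Theorem 27.1). Write $[a,c](x,y)=a(x)c(y)-a(y)c(x)$, and put
$$f^\tau=\sum_{\sigma\in\tau}\varepsilon_\sigma\big([a_\sigma,c_{\sigma^-}],\,-[a_\sigma,c_\sigma]\big).$$
The weights $\varepsilon_\sigma>0$ are independent of $\tau$, and so small that the uniform norms and Lipschitz constants of the terms on $D\times D$ are summable. Then $f^\tau\in\mathcal C$ is continuous in $\tau$ and uniformly Lipschitz. We claim that the problem on $C$ has a solution with $a_\emptyset>0$ if and only if $\tau$ has an infinite branch.

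Given a branch $\emptyset=\sigma_0,\sigma_1,\dots$, let $x\in C$ have $a_{\sigma_j}(x)=1$ for all $j$, and all other coordinates zero. Then
$$f^\tau(x,y)=\sum_{j\ge0}c_{\sigma_j}(y)\,(\varepsilon_{\sigma_{j+1}},-\varepsilon_{\sigma_j}),$$
which does not belong to $-K_0$ for any $y\in C$.

Conversely, let $x$ be a solution, and let $\sigma\in\tau$ satisfy $a_\sigma(x)>0$ and $c_{\sigma^-}(x)=0$. If $y$ is obtained from $x$ by lowering $a_\sigma$ by a small $t>0$, then $f^\tau(x,y)=(0,-t\varepsilon_\sigma c_\sigma(x))$. Hence $c_\sigma(x)=0$. If instead we raise $c_\sigma$ by $t$, then
$$f^\tau(x,y)=t\Big(\sum_{\nu\in\tau,\ \nu^-=\sigma}\varepsilon_\nu a_\nu(x),\ -\varepsilon_\sigma a_\sigma(x)\Big).$$
So $a_\nu(x)>0$ for some $\nu\in\tau$ with $\nu^-=\sigma$, and the argument can be repeated with $\nu$. Starting from $\sigma=\emptyset$ we obtain an infinite branch.

By Lemma 1, the set of trees for which $\overline S((f^\tau)^C)$ meets $\{a_\emptyset>0\}$ is not Borel.

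(ii) We use objectives with values in a three-dimensional subspace containing $e$. In suitable coordinates on this subspace the ordering cone is
$$K=\{(u,s)\in\mathbb R^2\times\mathbb R:s\ge\xi\cdot u\ \ \forall\xi\in P\},$$
where $P\subseteq\mathbb R^2$ is compact and convex, with $0\in\operatorname{int}P$. Let $N(\xi)$ be the normal cone to $P$ at $\xi$; it is pointed.

Choose pairwise disjoint closed discs $\Delta_j\subseteq P$, with centres $u_j$ and positive radii $r_j\to0$, such that each $\Delta_j$ meets $\operatorname{bd}P$ at a single point $\xi_j$ and $Q=\{\xi_j\}$ is dense in $\operatorname{bd}P$. This can be done inductively. Near any boundary point not yet used, take an interior point and the largest disc in $P$ centred there, and shrink this disc towards a point of contact. Note that $N(\xi_j)$ is the ray spanned by $\xi_j-u_j$.

The function
$$g(\xi)=\tfrac12|\xi|^2+\tfrac12\sum_j\big(r_j^2-|\xi-u_j|^2\big)_+$$
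is the supremum of $\frac12|\xi|^2$ and of affine functions with gradients $u_j$. It is therefore convex. If $\xi\notin\Delta_j$, the $j$th disc contributes at most $r_j|\eta-\xi|$ to $g(\eta)$, and it contributes nothing near $\xi$. Since $r_j\to0$, the discs not containing $\xi$ contribute $o(|\eta-\xi|)$ in total as $\eta\to\xi$. Hence
$$\partial g(\xi)=\{\xi\}\ \text{ if }\xi\notin\textstyle\bigcup_j\Delta_j,\qquad u_j\in\partial g(\xi)\subseteq[u_j,\xi]\ \text{ if }\xi\in\Delta_j. \tag{4.4}$$

For $A\in\mathcal K(\operatorname{bd}P)$ define
$$\psi_A(u,w)=\max_{\xi\in P}\Big\{\xi\cdot u-g(\xi)+\frac w2\operatorname{dist}(\xi,A)^2\Big\},\qquad F_A(u,w)=(u,\psi_A(u,w)).$$
The maps $F_A$ are $K$-convex and uniformly Lipschitz on $\mathbb R^3$, and they depend continuously on $A$, uniformly on bounded sets. Call $\xi\in P$ *active at $u$* if it attains the maximum defining $\psi_A(u,0)$. Equivalently, $u\in\partial g(\xi)+N(\xi)$. We claim that $F_A$ has an efficient point in $P\times[0,1]$ with $w>0$ if and only if $A\not\subseteq Q$.

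Suppose that $(u,w)$ is efficient, $w>0$ and $A\subseteq Q$. Efficiency forces $\psi_A(u,w)=\psi_A(u,0)$, so every point active at $u$ lies in $A$. Let $\xi_j$ be one of them. By (4.4), $u-u_j\in N(\xi_j)$, and $\xi_j$ is also active at $u_j$. Consequently
$$F_A(u,w)-F_A(u_j,0)=(u-u_j,\ \xi_j\cdot(u-u_j))\in K,$$
and efficiency gives $u=u_j$. But then $u_j$ is active at $u$ and does not lie in $A$, a contradiction.

Conversely, let $\xi\in A\setminus Q$. From $g(\eta)\ge\frac12|\eta|^2$ and $\operatorname{dist}(\eta,A)\le|\eta-\xi|$ we get $\psi_A(\xi,1)=\frac12|\xi|^2=g(\xi)$. If $(u,w)\in P\times[0,1]$ and $F_A(u,w)\le F_A(\xi,1)$, then for every $\eta\in P$
$$\eta\cdot(\xi-u)\le\psi_A(\xi,1)-\psi_A(u,w)\le\psi_A(\xi,1)-\psi_A(u,0)\le\xi\cdot(\xi-u).$$
Thus $\xi-u\in N(\xi)$. For $\eta=\xi$ all the inequalities are equalities, so $\xi$ is active at $u$, and $u-\xi\in N(\xi)$ by (4.4). Hence $u=\xi$ and $F_A(u,w)=F_A(\xi,1)$. So $(\xi,1)$ is efficient, and the claim is proved.

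Since $\dim D\ge3$, there is a continuous affine map $\pi:X\to\mathbb R^3$ with $\pi(D)\supseteq P\times[0,1]$. Apply Lemma 1 to $f_A(x,y)=F_A(\pi y)-F_A(\pi x)$ and $C=D\cap\pi^{-1}(P\times[0,1])$. The result is a convex optimization problem on $D$, continuous in $A$, and $\overline S(f_A^C)$ meets $\{\pi_3>0\}$ exactly when $A\not\subseteq Q$. The theorem of Hurewicz completes the proof. □

Combining Corollary 1 with Theorems 2 and 3 and the scalar case, we obtain the answer to the first question.

**Theorem 4** *Let $\dim D\ge3$. There is a merit function for which every problem in $\mathcal C$ is well-posed if and only if* (1.2) *holds. Otherwise, the ranks of the problems in $\mathcal C$ have no countable bound.*

This also limits the scalarization approach proposed at the end of Bianchi et al. (2009). In the cases of Theorem 3 there is no Borel rule assigning to each $f\in\mathcal C$ a continuous function $G_f:D\to\mathbb R$ with $\operatorname{argmin}G_f=\overline S(f)$. Indeed, $G_f-\min G_f$ would be a merit function making all problems well-posed.

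For the usual order on $\mathbb R^3$, smoothness does not remove the obstruction.

*Example 2* Let $A\subseteq[0,1]$ be any analytic set. It is the projection of a closed subset of $[0,1]\times([0,1]\setminus\mathbb Q)$. So there is a $C^\infty$ function $a$ on $[0,1]^2$ such that $p\in A$ if and only if $a(p,\cdot)$ has an irrational zero. Let $\chi$ be a convex $C^\infty$ function that is zero on $(-\infty,0]$ and positive elsewhere. Put $s_1=1$ and $s_k(c)=\sin(k!\pi c)$ for $k\ge2$. On $[0,1]^3$ consider $F_p=(\psi_p,-c,-t)$, where
$$\psi_p(c,t,w)=Mc^2+a(p,c)^2w^2+\sum_{k\ge1}\varepsilon_ks_k(c)^2\chi(kt+w-1)^2 .$$
Completing a square shows that the second derivative of $s(c)^2\chi(\ell)^2$ in a direction $(\dot c,\dot\ell)$ is at least $((s^2)''-8s'^2)\chi^2\dot c^2$. The same estimate applies to $a^2w^2$. Hence, for rapidly decreasing $\varepsilon_k>0$ and large $M$, the function $\psi_p$ is convex, and it is $C^\infty$ jointly with $p$.

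If $(c,t,w)$ is efficient and $w>0$, comparison with $(c,t,0)$ gives $a(p,c)=0$, and $kt+w\le1$ whenever $s_k(c)\ne0$. In particular $t<1$. If $c$ were rational, only finitely many $k$ would be involved, and $(c,t',0)$ would dominate for $t'$ slightly larger than $t$. So $c$ is irrational.

Conversely, let $c$ be an irrational zero of $a(p,\cdot)$. Then $F_p(c',t',w')\le F_p(c,0,1)$ forces $c'=c$, $t'=0$ and equality of the values, so $(c,0,1)$ is efficient. Therefore the maximum of the linear function $w$ over the efficient set of $F_p$, as a function of $p$, is the characteristic function of $A$.

## 5 Regularization without well-posedness

We turn to the second question, using Tykhonov's concept of regularization.

**Definition 3** A map $\Psi:\mathcal P\to\mathcal K(D)$, where $\mathcal P\subseteq C(D\times D,Y)$, is *regularizable* if there are maps $R_\delta:C(D\times D,Y)\to\mathcal K(D)$, $\delta>0$, such that
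$$\lim_{\delta\to0}\ \sup_{\|\tilde f-f\|_\infty\le\delta}h(R_\delta(\tilde f),\Psi(f))=0,\quad\forall f\in\mathcal P.$$

As observed by Vinokurov (1971), a regularizable map is of class $1$. Indeed, $\Psi(f)$ lies in a closed set $\mathcal F$ if and only if for every $k$ there are $\delta<1/k$ and $\tilde f$ with $\|\tilde f-f\|_\infty<\delta$ and $\operatorname{dist}(R_\delta(\tilde f),\mathcal F)<1/k$. This is a $G_\delta$ condition on $f$.

By Theorem 1, $\overline S$ is of class $2$ on the M-well-posed problems. This cannot be improved, so even well-posedness does not make the whole solution set regularizable.

*Example 3* Let $D=[0,1]^2$ and $K=\mathbb R^2_+$. For $\theta\in\{0,1\}^{\mathbb N}$ put
$$F_\theta(c,w)=\Big(\sum_{k\ge1}2^{-k}\theta_k(c-1/k)_+,\ \ c^2(3+w^2)-9c\Big),$$
and let $m=\inf(\{1\}\cup\{1/k:\theta_k=1\})$. The first objective is zero for $c\le m$ and strictly increasing afterwards, while the second is strictly decreasing in $c$. The efficient set is $[m,1]\times\{0\}$, together with $\{0\}\times[0,1]$ if $m=0$. All these problems are B-well-posed, by Remark 1. The efficient set meets $\{w>0\}$ exactly when $\theta$ has infinitely many ones, and by Baire's theorem this is not an $F_\sigma$ condition.

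A dominating part of the solution set, however, can always be recovered.

**Theorem 5** *There is a regularizable map $T:\mathcal E\to\mathcal K(D)$ such that, for every $f\in\mathcal E$:*

(i) *$T(f)\cap S(f)$ is dense in $T(f)$;*

(ii) *for every $z\in D$ there is $x\in T(f)$ with $f(x,z)\in K$.*

*Proof* For each $r\ge1$ fix a finite cover $\mathcal U_r$ of $D$ by closed sets of diameter at most $1/r$. List the subfamilies of $\mathcal U_r$ in a fixed order of nondecreasing cardinality.

*Step 1.* Let $\mathcal T\subseteq\mathcal K(D)$ contain $D$ and be stable under passing to larger compact sets. Put $T_0=D$. Given $T_{r-1}\in\mathcal T$, let $\mathcal W$ be the first subfamily of $\mathcal U_r$ for which $T_{r-1}\cap\bigcup\mathcal W\in\mathcal T$, and call this set $T_r$. Such a subfamily exists, since $\mathcal U_r$ itself is one. We claim that
$$A\in\mathcal T,\ A\subseteq T_r\ \Longrightarrow\ h(A,T_r)\le1/r. \tag{5.1}$$
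If $A$ missed some $V\in\mathcal W$, then $T_{r-1}\cap\bigcup(\mathcal W\setminus\{V\})$ would contain $A$, and would belong to $\mathcal T$. This contradicts the choice of $\mathcal W$. So $A$ meets every member of $\mathcal W$, and (5.1) follows.

*Step 2.* For $f\in\mathcal E$, let $\mathcal T(f)$ consist of the compact subsets of $D$ that meet all the sets $\Phi_{z,\eta}(f)$. By Proposition 1, Step 1 applies to this family and gives sets $T_r(f)$. Define
$$T(f)=\bigcap_rT_r(f).$$
Each $\Phi_{z,\eta}(f)$ is compact, so $T(f)\in\mathcal T(f)$, and (ii) follows from Proposition 1(ii). Since $\Phi_{z,\eta}(f)\subseteq S(f)$, the set $\operatorname{cl}(T(f)\cap S(f))$ also belongs to $\mathcal T(f)$. By (5.1) it is within $1/r$ of $T_r(f)$ for every $r$, which proves (i).

*Step 3.* Given $\tilde f$ and $\delta$, let $\mathcal T(\tilde f,\delta)$ be the union of the families $\mathcal T(f')$ over all $f'\in\mathcal E$ with $\|f'-\tilde f\|_\infty\le\delta$. Apply Step 1 to this family to obtain sets $T_r(\tilde f,\delta)$, and put
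$$R_\delta(\tilde f)=T_{\lceil1/\delta\rceil}(\tilde f,\delta).$$
If there is no such $f'$, put $R_\delta(\tilde f)=D$.

Fix $f\in\mathcal E$ and $r\geq 1$. The first $r$ stages of Step 1 test only sets from a finite collection that does not depend on $\mathcal T$. Let $A$ be one of these sets, and let $\|\tilde f-f\|_\infty\le\delta$.

If $A\in\mathcal T(f)$, then $A\in\mathcal T(\tilde f,\delta)$. If $A\notin\mathcal T(f)$, then $A$ misses some $\Phi_{z,\eta}(f)$. Since $A$ is compact and $\Phi_{z,\eta}$ has closed graph, $A$ misses $\Phi_{z,\eta}(f')$ for all $f'$ near $f$. So $A\notin\mathcal T(\tilde f,\delta)$ once $\delta$ is small, uniformly in $\tilde f$.

Hence $T_r(\tilde f,\delta)=T_r(f)$ for all small $\delta$ and all such $\tilde f$. If also $\delta\le1/r$, we may apply (5.1) to both families, and we get
$$h(R_\delta(\tilde f),T(f))\le h(R_\delta(\tilde f),T_r(\tilde f,\delta))+h(T_r(f),T(f))\le2/r .$$
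Since $r$ is arbitrary, $T$ is regularizable. □

*Remark 2* Suppose that $f(x,z)\in K$ implies $f(z,x)\in-K$, as in condition (ii) of Theorem 2 in Bianchi et al. (2009). Then for every solution $z$ there is $x\in T(f)$ with $f(z,x)=0$. So every solution is recovered up to indifference. If moreover $f(z,x)\ne0$ whenever $z\in S(f)$ and $x\ne z$, then $T(f)=\overline S(f)$. The density of scalarized solutions that underlies this statement goes back to Arrow et al. (1953); for equilibrium problems under stronger monotonicity assumptions, see Gong and Yao (2008).

*Remark 3* For optimization, Theorem 5 holds on the class of all $f(x,y)=F(y)-F(x)$ with $F$ merely continuous. In the proof, replace $\Phi_{z,\eta}(f)$ by $\{x\in D:F(x)\le F(z)\}$, so that $\mathcal T(f)$ is the family of compact dominating sets. These maps again have closed graphs and nonempty values. Every point is dominated by an efficient point, and any point dominating an efficient point is efficient. Hence $\operatorname{cl}(T(f)\cap S(f))$ still belongs to $\mathcal T(f)$, and the rest of the proof is unchanged. Thus $T(f)$ is the closure of a set of efficient points that attains every efficient value.

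Theorem 5 gives no rate of convergence and no bound on the cost of computing $R_\delta$. The classification in Theorem 4 does not cover three or more criteria when $\dim D\le2$.

## References

Arrow KJ, Barankin EW, Blackwell D (1953) Admissible points of convex sets. In: Kuhn HW, Tucker AW (eds) Contributions to the theory of games, vol II. Princeton University Press, Princeton, pp 87–91

Arrow KJ, Debreu G (1954) Existence of an equilibrium for a competitive economy. Econometrica 22:265–290

Bednarczuk E (1994) An approach to well-posedness in vector optimization: consequences to stability. Control Cybern 23:107–122

Benson HP (1978) Existence of efficient solutions for vector maximization problems. J Optim Theory Appl 26:569–580

Bianchi M, Kassay G, Pini R (2009) Well-posedness for vector equilibrium problems. Math Meth Oper Res 70:171–182

Bolte J, Lê T, Pauwels E, Vaiter S (2025) Geometric and computational hardness of bilevel programming. arXiv:2407.12372

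Borwein JM, Wolkowicz H (1981) Regularizing the abstract convex program. J Math Anal Appl 83:495–530

Dubov YuA (1981) Stability of Pareto-optimal vectorial estimates and ε-equilibrium solutions. Autom Remote Control 42:815–821

Fan K (1972) A minimax inequality and applications. In: Shisha O (ed) Inequalities III. Academic Press, New York, pp 103–113

Gong XH, Yao JC (2008) Connectedness of the set of efficient solutions for generalized systems. J Optim Theory Appl 138:189–196

Kechris AS (1995) Classical descriptive set theory. Springer, New York

Kuratowski K (1966) Topology, vol I. Academic Press, New York

Miglierina E, Molho E (2003) Well-posedness and convexity in vector optimization. Math Meth Oper Res 58:375–385

Molodtsov DA (1978) Regularization of a set of Pareto points. USSR Comput Math Math Phys 18(3):68–74

Rabinovich YaI (2005) Constructing the set of effective vectors by the method of ε perturbations. Comput Math Math Phys 45:794–815

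Vinokurov VA (1971) On the notion of regularizability of discontinuous mappings. Zh Vychisl Mat Mat Fiz 11:1097–1112
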